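\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\e}{\varepsilon}
\newcommand{\coh}{\overline{\operatorname{co}}\,}
\newcommand{\spn}{\overline{\operatorname{span}}\,}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bf A Covering Proof of the G{\aa}rding Criterion for\\
Finite Codimensional Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear evolution equations in reflexive Banach spaces, with
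bounded control operators and $L^p$ controls, $1<p\le\infty$. Liu, L\"u and
Zhang proved that the reachable space has finite codimension if and only if
the adjoint system satisfies an observability inequality with a compact
remainder. We give a short proof of this criterion and of its two equivalent
forms. Compactness is used once, to choose a finite net. Neither Peetre's lemma
nor the closed range theorem is needed, and the proof gives an explicit control
cost modulo a finite dimensional space. We also shorten the proof that a wave
equation with a bounded potential on a smooth bounded domain lacks this
property if a ray, with interior endpoints and only transversal reflections,
avoids the closure of the control region.
\end{abstract}

\noindent{\bf Key Words}. Finite codimensional controllability, G{\aa}rding
type inequality, finite covering, semi-Fredholm operator, wave equation.

\medskip
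\noindent{\bf AMS subject classifications}. 93B05, 93B07, 47A53, 35L05.

\section{Introduction}

Controllability enters optimal control theory as soon as the final state is
constrained. In infinite dimensions, the multipliers in Pontryagin's maximum
principle may then all vanish. The usual way to exclude this is to assume that
a certain set of variations of the final state is finite codimensional
(\cite{Fat,LY}). For fixed endpoints, this is an assumption on the states that
a linearized system can reach, and it is seldom easy to check directly.

Liu, L\"u and Zhang \cite[Theorems 3.1--3.3]{LLZ} converted it into an
estimate. Let $L$ map a control to the final state, in a space $Y$, of a linear
system starting from rest. They showed that the range of $L$ has finite
codimension precisely when
\begin{equation}\label{intro}
|f|\le C\big(|L^*f|+|Gf|\big),\qquad\forall\, f\in Y',
\end{equation}
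for some compact operator $G$. They also showed that this is equivalent to
observability on a subspace of finite codimension, and to the finite
codimensionality of the set reached by a bounded family of controls whose
closed convex hull has an interior point. The method has since been extended to
general optimization problems (\cite{LLZZ}).

The difficult direction starts from \eqref{intro}. The proof in \cite{LLZ} has
seven steps, three of which extract weakly convergent subsequences. The
shortest earlier route known to us is the one that Duprez and Olive
\cite[Sections 2 and 4]{DO} follow for autonomous systems in Hilbert spaces;
see \cite{Oli} for a recent account and a version for null controllability. It
combines two theorems.
\begin{itemize}
\item[1)] Peetre's lemma (\cite[Lemma 3]{Pee}) says that $L^*$ has finite
dimensional kernel and closed range. One proves it by applying Riesz's theorem
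to the kernel, choosing a closed complement, and arguing by contradiction with
a subsequence in that complement.
\item[2)] The closed range theorem transfers closedness from the range of $L^*$
to that of $L$, and identifies the latter with the annihilator of $\ker L^*$.
\end{itemize}

Both proofs are built around $\ker L^*$, the space of data that are not
observed at all. Our purpose is to show that this space can be left out. We
consider instead the unit vectors $f$ for which $|L^*f|$ is small. By
\eqref{intro} they lie in finitely many balls of radius $1/2$, so finitely many
states $e_1,\dots,e_N$ suffice to detect them all. This observation replaces
the whole of 1). Of 2), there remains only its elementary first ingredient, a
separation followed by a geometric series, which we write out. It shows that
every state is reachable modulo $e_1,\dots,e_N$, at a cost of at most $12C$
times its norm. No subsequence or weak topology appears in the argument, and it
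applies to every bounded operator between Banach spaces.

As a fact about operators, the criterion belongs to classical semi-Fredholm
theory; what we offer is a shorter proof. Its devices have known sources.
Choosing norming elements for a finite net is the idea of Mazur's lemma on
basic sequences (\cite[Lemma 1.a.6]{LT}). Finite coverings and subspaces of
finite codimension were used to study semi-Fredholm operators by Lebow and
Schechter \cite{LS}. The separation and the series are Banach's
(\cite[Theorem 4.13]{Rud}). In Hilbert spaces, solvability modulo a finite
dimensional space is deduced from an estimate with a finite rank remainder in
\cite[Lemma 3.1]{CL}.

We also revisit the wave equation with a bounded potential treated in
\cite{LLZ}. Removing the potential at the outset, as a compact perturbation,
makes the auxiliary equation with memory and the smoothing of the potential
used there unnecessary. As in \cite{LLZ}, the positive result for waves rests
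on the theorem of Bardos, Lebeau and Rauch, which we quote. The negative result
is proved in full.

Section 2 fixes the setting, and Section 3 contains the complete proof of the
main theorem. The wave and heat equations are discussed in Section 4. The
Appendix constructs the Gaussian beams needed for the wave equation.

\section{Notations and preliminaries}

Scalars are real; for complex spaces, take real parts of the pairings in
Section 3. We write $|\cdot|$ for any norm whose space is clear,
$Y'$ for the dual of $Y$, and $E^\perp\subseteq Y'$ for the annihilator of
$E\subseteq Y$. The symbols $\spn$ and $\coh$ stand for the closed linear and
closed convex hulls.

As in \cite{LLZ}, let $Y$ and $U$ be reflexive Banach spaces, $T>0$,
$1<p\le\infty$, $1/p+1/p'=1$ and $\cU_p=L^p(0,T;U)$. Let $A$ generate a
$C_0$-semigroup on $Y$, and let $F\in L^\infty(0,T;\mathcal L(Y))$ and
$B\in L^\infty(0,T;\mathcal L(U;Y))$. The control system and its adjoint are
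\begin{align}
y_t&=Ay+F(t)y+B(t)u\quad\text{in }(0,T),& y(0)&=0,\label{sys}\\
\phi_t&=-A^*\phi-F(t)^*\phi\quad\text{in }(0,T),&\phi(T)&=\phi_T\in Y'.
\label{adj}
\end{align}
If $\mathcal S(\cdot,\cdot)$ is the evolution operator of $A+F(\cdot)$, the
mild solutions satisfy
$$
Lu:=y(T)=\int_0^T\mathcal S(T,t)B(t)u(t)\,dt,\qquad
\phi(t)=\mathcal S(T,t)^*\phi_T .
$$
The operator $L:\cU_p\to Y$ is bounded, and its range $\cR$ is the reachable
space.

\begin{definition}
A linear subspace is finite codimensional if it has an algebraic complement of
finite dimension, possibly zero. The system \eqref{sys} is finite codimensional
exactly controllable if $\cR$ is such a subspace of $Y$.
\end{definition}

Requiring these subspaces to be closed, as in \cite[Lemma 3.1]{LLZ}, gives the
same main theorem: we shall prove that $\cR$ is then closed, and the estimate
\eqref{obs} below passes to closures.

\begin{definition}
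A set $M\subseteq Y$ is finite codimensional in $Y$ if, for some
$y_0\in\coh M$, the subspace $Z=\spn(M-y_0)$ is finite codimensional and
$\coh(M-y_0)$ has nonempty interior relative to $Z$.
\end{definition}

The equations are used only through the following standard identity.

\begin{lemma}\label{dual}
For every $\phi_T\in Y'$, one has
$|L^*\phi_T|=|B(\cdot)^*\phi|_{L^{p'}(0,T;U')}$.
\end{lemma}

\begin{proof}
Since $Y$ is reflexive, $\phi$ is weakly continuous, so $g=B(\cdot)^*\phi$ is
bounded and strongly measurable. The formulas above show that $L^*\phi_T$ is
the functional $u\mapsto\int_0^T\langle g,u\rangle\,dt$. For any
$g\in L^{p'}(0,T;U')$, such a functional has norm at most $|g|_{L^{p'}}$. If
$g$ is simple, equality follows by testing with $u=|g|^{p'-1}v$, where $v$ is
simple and $v(t)$ is a unit vector that almost norms $g(t)$. Simple functions
are dense because $p'<\infty$, so equality always holds.
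\end{proof}

We shall use two basic principles (\cite[Chapters 2 and 3]{Rud}). By the
\emph{separation theorem}, if $y$ lies outside the closure of a nonempty convex
set $K\subseteq Y$, then $f(y)>\sup_Kf$ for some $f\in Y'$ of norm one. By the
\emph{open mapping theorem}, a bounded surjection between Banach spaces admits
a constant $C$ such that each $y$ has a preimage of norm at most $C|y|$.

\section{Criteria for finite codimensional exact controllability}

Fix a bounded set $\widetilde\cU\subseteq\cU_p$ such that $\coh\widetilde\cU$
has an interior point, for instance the unit ball, and put
$M=L\widetilde\cU$. The next statement contains
\cite[Theorems 3.1--3.3]{LLZ}.

\begin{theorem}\label{main}
In the setting of Section 2, each of the following assertions implies the
others.

\smallskip
\noindent{\bf(1)} The system \eqref{sys} is finite codimensional exactly
controllable.

\smallskip
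\noindent{\bf(2)} The set $M$ is finite codimensional in $Y$.

\smallskip
\noindent{\bf(3)} For some $C>0$ and some finite codimensional subspace
$\widetilde Y$ of $Y'$, the solutions of \eqref{adj} satisfy
\begin{equation}\label{obs}
|\phi_T|_{Y'}\le C|B(\cdot)^*\phi|_{L^{p'}(0,T;U')},\qquad
\forall\,\phi_T\in\widetilde Y.
\end{equation}

\noindent{\bf(4)} For some $C>0$ and some compact operator $G$ from $Y'$ into a
Banach space $X$, they satisfy
\begin{equation}\label{gar}
|\phi_T|_{Y'}\le C\big(|B(\cdot)^*\phi|_{L^{p'}(0,T;U')}+|G\phi_T|_X\big),
\qquad\forall\,\phi_T\in Y'.
\end{equation}

\noindent In this case $\cR$ is closed. Moreover, with $C$ as in \eqref{gar},
there is a finite dimensional subspace $E\subseteq Y$ such that every $y\in Y$
admits a control $u\in\cU_p$ with
\begin{equation}\label{cost}
y-Lu\in E,\qquad |u|\le 12\,C\,|y|.
\end{equation}
\end{theorem}

\begin{proof}
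We write $f$ for $\phi_T$. By Lemma \ref{dual}, the observation term in
\eqref{obs} and \eqref{gar} is $|L^*f|$. Steps 1 and 2 prove that {\bf(4)}
implies \eqref{cost}, and hence {\bf(1)}. The other steps close the cycle.

\medskip
\noindent{\bf Step 1.} \emph{Finitely many states detect all poorly observed
data.} Assume {\bf(4)}, and set
$$
\delta=\frac1{6C},\qquad D=\big\{f\in Y'\ \big|\ |f|=1,\ |L^*f|\le\delta\big\}.
$$
Since $G(D)$ is totally bounded, there are $f_1,\dots,f_N\in D$ (none if $D$ is
empty) such that each $f\in D$ satisfies $|G(f-f_j)|\le\delta$ for some $j$.
For this $j$, \eqref{gar} gives
$$
|f-f_j|\le C(2\delta+\delta)=\tfrac12 .
$$
Choose unit vectors $e_j\in Y$ with $f_j(e_j)>1/2$, and let $E$ be their span.
For $f$ and $j$ as above, $f(e_j)>0$. Therefore
\begin{equation}\label{key}
D\cap E^\perp=\emptyset .
\end{equation}

\noindent{\bf Step 2.} \emph{Every state is reachable modulo $E$.} The closure
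of the convex set
$$
K=\big\{Lu+e\ \big|\ |u|\le 1/\delta,\ e\in E\big\}
$$
contains the unit ball of $Y$. Indeed, otherwise separation gives $f$ with
$|f|=1$ and $\sup_Kf<1$. Being bounded above on $E$, this $f$ belongs to
$E^\perp$. Also $|L^*f|/\delta=\sup_Kf<1$, so $f\in D$, contrary to
\eqref{key}.

By scaling, each $y\in Y$ can be written as $Lu_0+e+y'$ with $e\in E$,
$|u_0|\le|y|/\delta$ and $|y'|\le|y|/2$. Do the same with $y'$, and continue.
This produces controls $u_k$ with
$$
|u_k|\le2^{-k}|y|/\delta,\qquad
\operatorname{dist}\big(y-L(u_0+\dots+u_k),\,E\big)\le2^{-k-1}|y|.
$$
As $E$ is closed, $u=\sum_{k\ge0}u_k$ satisfies \eqref{cost}. Thus $Y=\cR+E$,
which gives {\bf(1)}.

\medskip
\noindent{\bf Step 3.} {\bf(1)} \emph{implies} {\bf(2)}\emph{, and $\cR$ is
closed.} We begin with a standard argument (\cite[Proposition 7.22]{vN}). Let
$E_1$ be a finite dimensional complement of $\cR$. By the open mapping theorem
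on $\cU_p\times E_1$, each $y\in Y$ equals $Lu+e$ with $e\in E_1$ and
$|u|+|e|\le C_1|y|$. The component $e$ is unique, so $y\mapsto e$ is a bounded
projection, and its kernel $\cR$ is closed. Taking $y\in\cR$ shows that
$L:\cU_p\to\cR$ is open.

Let $y_0$ be the image of an interior point of $\coh\widetilde\cU$. In the
chain $L(\coh\widetilde\cU)\subseteq\coh M\subseteq\cR$, the first set is a
neighborhood of $y_0$ in $\cR$. Hence $\coh(M-y_0)$ is a neighborhood of $0$ in
$\cR$, and $\spn(M-y_0)=\cR$.

\medskip
\noindent{\bf Step 4.} {\bf(2)} \emph{implies} {\bf(3)}. Let $P$ be the
projection onto $Z=\spn(M-y_0)$ along a finite dimensional complement $E_2$. It
is bounded, since $I-P$ factors through the finite dimensional normed space
$Y/Z$. The set $\coh(M-y_0)$ contains a ball of $Z$ of some radius $r>0$, and a
functional has the same oscillation on this set as on $M$. If
$f\in E_2^\perp$, then $f=f\circ P$, so
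$$
2r|f|\le2r|P|\,|f|_{Z'}\le|P|\sup_{y,y'\in M}f(y-y')
\le|P|\operatorname{diam}(\widetilde\cU)\,|L^*f|.
$$
This is {\bf(3)} with $\widetilde Y=E_2^\perp$.

\medskip
\noindent{\bf Step 5.} {\bf(3)} \emph{implies} {\bf(4)}. By continuity, we may
take $\widetilde Y$ closed. The quotient map $G:Y'\to Y'/\widetilde Y$ has
finite rank and is therefore compact. For $f\in Y'$ and $g\in\widetilde Y$,
$$
|f|\le C|L^*g|+|f-g|\le C|L^*f|+\big(1+C|L|\big)|f-g|.
$$
Taking the infimum over $g$ gives \eqref{gar}, with a new constant.
\end{proof}

\begin{remark}\label{general}
Steps 1--5 use only that $L$ is a bounded operator between Banach spaces. With
$|L^*\phi_T|$ as the observation term, the theorem therefore holds for every
such operator, without reflexivity.
\end{remark}

\begin{remark}
The space $E$ may be larger than a complement of $\cR$, and the explicit cost
depends on this freedom. On $\ell^2$, let
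$L=\operatorname{diag}(\e,1,1,\dots)$ with $\e>0$, and let $G$ be the first
coordinate. Then \eqref{intro} holds with $C=1$, and $\ker L^*=\{0\}$. Yet
reaching the first basis vector costs $1/\e$. So the observability constant on
a complement of $\ker L^*$ cannot be bounded in terms of $C$ and $G$.
\end{remark}

The examples use two familiar consequences of the criterion.

\begin{corollary}\label{cor}
Let $V$ and $Y$ be Banach spaces, and let $L\in\mathcal L(V;Y)$ have finite
codimensional range.

\smallskip
\noindent{\bf(1)} If $\Lambda\in\mathcal L(V;Y)$ is compact, then $L+\Lambda$
has finite codimensional range.

\smallskip
\noindent{\bf(2)} If $f_k\to0$ weakly in $Y'$ and $|L^*f_k|\to0$, then
$|f_k|\to0$.
\end{corollary}

\begin{proof}
By Remark \ref{general}, \eqref{intro} holds. It then holds for $L+\Lambda$
with the remainder $|Gf|+|\Lambda^*f|$, and $\Lambda^*$ is compact by
Schauder's theorem. This proves {\bf(1)}. In {\bf(2)}, compactness gives
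$|Gf_k|\to0$, and \eqref{intro} concludes.
\end{proof}

\section{Two examples}

Let $\Omega\subset\R^n$ be a bounded domain with $C^\infty$ boundary and outer
unit normal $\nu$. Let $\omega\subseteq\Omega$ be open and nonempty, with
characteristic function $\chi_\omega$. Write $Q=\Omega\times(0,T)$ and
$\Sigma=\partial\Omega\times(0,T)$. We recover
\cite[Propositions 6.2--6.4]{LLZ}.

\subsection{Example 1. Wave equations with a bounded potential}

Put $W=\partial_t^2-\Delta$. For $a\in L^\infty(Q)$ and $u\in L^2(Q)$, let $y$
solve
\begin{equation}\label{wave}
Wy+ay=\chi_\omega u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad
y(0)=y_t(0)=0.
\end{equation}
Set $L_au=(y(T),y_t(T))$. The state space $H=H_0^1(\Omega)\times L^2(\Omega)$
carries the energy inner product and is identified with its dual.

\begin{proposition}\label{indep}
If \eqref{wave} is finite codimensional exactly controllable for one
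$a\in L^\infty(Q)$, then it is so for all $a\in L^\infty(Q)$.
\end{proposition}

\begin{proof}
The map $u\mapsto y$ is bounded from $L^2(Q)$ to $H^1(Q)$, so $u\mapsto-ay$ is
compact on $L^2(Q)$. Now $(L_a-L_0)u$ is the final state of the free wave
equation with source $-ay$ and zero initial data. Hence $L_a-L_0$ is compact,
and Corollary \ref{cor}\,(1) applies.
\end{proof}

The theorem of Bardos, Lebeau and Rauch (\cite{BLR}; see also
\cite[Section 1.5.1]{LLTT}) states that $L_0$ is onto under the geometric
control condition. Precisely, suppose that $\partial\Omega$ has no contact of
infinite order with its tangent lines, that $\omega=\mathcal O\cap\Omega$ with
$\mathcal O$ open in $\R^n$, and that every generalized ray of unit speed,
gliding rays included, meets $\mathcal O$ during $(0,T)$. Then $L_0$ is onto,
and so \eqref{wave} is finite codimensional exactly controllable for every
$a\in L^\infty(Q)$. The codimension can be positive under this condition, even
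for a smooth potential (\cite{Liao}).

For the negative result, a \emph{transversal ray} means a continuous path
$\hat x:[0,T]\to\overline\Omega$, with a partition $0=s_0<\dots<s_m=T$, that
has constant unit velocity $\theta_j$ on each $[s_j,s_{j+1}]$, lies on
$\partial\Omega$ exactly at the times $s_1,\dots,s_{m-1}$, and satisfies
$$
\theta_{j-1}\cdot\nu\ne0,\qquad
\theta_j=\theta_{j-1}-2(\theta_{j-1}\cdot\nu)\nu
\qquad\text{at }\hat x(s_j),\quad 1\le j\le m-1.
$$

\begin{proposition}\label{neg}
If a transversal ray avoids $\overline\omega$, then there is no
$a\in L^\infty(Q)$ for which \eqref{wave} is finite codimensional exactly
controllable.
\end{proposition}

The proof uses the following lemma, established in the Appendix.

\begin{lemma}\label{beam}
If a transversal ray avoids $\overline\omega$, then there are complex valued
$w_\e\in C^\infty(\overline Q)$, vanishing on $\Sigma$ and in
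$\omega\times(0,T)$, such that as $\e\to0$, $|Ww_\e|_{L^2(Q)}\to0$ and
$(w_\e(T),w_{\e,t}(T))$ tends to zero weakly, but not strongly, in the
complexification of $H$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{neg}]
By Proposition \ref{indep}, we may take $a=0$. Replacing the family $w_\e$ by
its real part or by its imaginary part, we may assume that it is real. Put
$f_\e=(w_\e(T),w_{\e,t}(T))$. The polarized energy identity and the energy
estimate for \eqref{wave} give
$$
(L_0u,f_\e)_H=\int_Q\big(\chi_\omega u\,w_{\e,t}+y_t\,Ww_\e\big)\,dxdt
=\int_Qy_t\,Ww_\e\,dxdt\le C|u|_{L^2(Q)}|Ww_\e|_{L^2(Q)}.
$$
Thus $|L_0^*f_\e|\to0$, while $f_\e$ tends to zero weakly but not strongly. By
Corollary \ref{cor}\,(2), the range of $L_0$ has infinite codimension.
\end{proof}

\subsection{Example 2. The heat equation}

\begin{proposition}
For any $\omega$ and $T>0$, the equation $y_t-\Delta y=\chi_\omega u$, with
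$y=0$ on $\Sigma$ and $u\in L^2(Q)$, is not finite codimensional exactly
controllable in $L^2(\Omega)$.
\end{proposition}

\begin{proof}
Let $f_k$ be orthonormal Dirichlet eigenfunctions of $-\Delta$, with
eigenvalues $\lambda_k\to\infty$. They tend to zero weakly, and
$|L^*f_k|^2\le\int_0^Te^{-2\lambda_kt}\,dt\to0$. Corollary \ref{cor}\,(2)
applies.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{beam}]
We use the classical Gaussian beams (\cite{Ral,MZ}), as does \cite{LLZ}. At a
reflection we match the full traces of the phase and the amplitude, so that the
boundary condition holds exactly. Dot products of complex vectors are bilinear.

\medskip
\noindent{\bf Step 1.} \emph{A beam along a line.} Let $\ell(t)$ move with
constant unit velocity $\theta$. Put $\xi=x-\ell(t)$ and
$\Pi=I-\theta\theta^\top$. A \emph{beam} is a pair $(\psi,b)$ of smooth complex
functions, defined for small $\xi$, such that
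$$
\psi=\theta\cdot\xi+\tfrac12\Gamma(t)\xi\cdot\xi+\rho(\xi),\qquad
b(\ell(t),t)=c(t)\neq0.
$$
Here $\rho(\xi)=O(|\xi|^3)$, the matrix $\Gamma$ is symmetric with
$\im\Gamma>0$, and
\begin{equation}\label{ode}
\Gamma'+\Gamma\Pi\Gamma=0,\qquad 2c'+\tr(\Pi\Gamma)c=0 .
\end{equation}
Any such values $\Gamma(s)$, $c(s)$ extend to a solution for all $t$. Indeed, a
symmetric matrix with definite imaginary part is invertible, and
$\im(\Gamma^{-1})=-(\Gamma^{-1})^*(\im\Gamma)\Gamma^{-1}$ has the opposite
sign. So $\Gamma(t)=\big(\Gamma(s)^{-1}+(t-s)\Pi\big)^{-1}$ is as required. The
equation for $c$ is linear.

Since $\psi_t=\frac12\Gamma'\xi\cdot\xi-\theta\cdot\nabla\psi$ and
$\nabla\psi=\theta+\Gamma\xi+O(|\xi|^2)$, we have
$$
R_1:=\nabla\psi\cdot\nabla\psi-\psi_t^2
=(\Gamma'+\Gamma\Pi\Gamma)\xi\cdot\xi+O(|\xi|^3)=O(|\xi|^3).
$$
At $\xi=0$ one has $\psi_t=-1$, $\nabla\psi=\theta$ and
$W\psi=-\tr(\Pi\Gamma)$. Hence, by \eqref{ode},
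$$
R_2:=2\psi_tb_t-2\nabla\psi\cdot\nabla b+bW\psi=O(|\xi|).
$$
Let $t$ range over a compact interval. Then $\im\psi\ge\kappa|\xi|^2$, with
$\kappa>0$, in a thin tube around the line. Suppose that $b$ is supported in
this tube. The $L^2(\R^n)$ norm of $|\xi|^ke^{-\kappa|\xi|^2/\e}$ is
$O(\e^{k/2+n/4})$, so that, uniformly in $t$,
\begin{equation}\label{res}
W\big(\e^{1-n/4}be^{i\psi/\e}\big)
=\e^{-n/4}\big(\e^{-1}bR_1+iR_2+\e Wb\big)e^{i\psi/\e}
=O(\e^{1/2})\quad\text{in }L^2(\R^n).
\end{equation}

\noindent{\bf Step 2.} \emph{One reflection.} Let $(\psi^-,b^-)$ be a beam
along the line arriving at a reflection point $q=(\hat x(s),s)$. Write
$\theta^-,\xi^-$ for the quantities attached to this line, and $\theta,\xi$ for
those of the reflected line. By transversality, both $\xi^-$ and $\xi$ restrict
to coordinate systems on $\Sigma$ near $q$. Let $\sigma(\xi)\in\Sigma$ be the
point with coordinate $\xi$, let $\tau(\xi)$ be its time component, and put
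$h=\psi^-\circ\sigma$. Then $\tau(0)=s$ and $h(0)=0$.

The forms $d\psi^-(q)=\theta^-\cdot dx-dt$ and
$\theta\cdot d\xi=\theta\cdot dx-dt$ agree on the tangent space to $\Sigma$ at
$q$, because $\theta-\theta^-$ is normal to $\partial\Omega$. Thus
$\nabla h(0)=\theta$. Also, $|\xi^-|$ and $|\xi|$ are comparable on $\Sigma$
near $q$, so $\im h\ge\kappa'|\xi|^2$ with $\kappa'>0$, and the Hessian
$h''(0)$ has positive definite imaginary part. Solve \eqref{ode} with
$\Gamma(s)=h''(0)$ and $c(s)=-b^-(q)$, and define
$$
\psi=h(\xi)+\tfrac12\big[\Gamma(t)-\Gamma(\tau(\xi))\big]\xi\cdot\xi,\qquad
b=-b^-(\sigma(\xi))\,\frac{c(t)}{c(\tau(\xi))}.
$$
This is a beam, with
$\rho(\xi)=h(\xi)-\theta\cdot\xi-\frac12\Gamma(\tau(\xi))\xi\cdot\xi
=O(|\xi|^3)$. On $\Sigma$ near $q$ we have $t=\tau(\xi)$, and therefore
\begin{equation}\label{match}
\psi=\psi^-,\qquad b=-b^- .
\end{equation}

\noindent{\bf Step 3.} \emph{The whole ray.} For $0\le j\le m-1$, let $\ell_j$
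be the affine extension of $\hat x|_{[s_j,s_{j+1}]}$, and put
$\xi_j=x-\ell_j(t)$ and $I_j=[s_j-\eta,s_{j+1}+\eta]\cap[0,T]$. By
transversality, we can fix $0<\eta<\min_j(s_{j+1}-s_j)$ such that
$\ell_j(t)\notin\overline\Omega$ for $t\in I_j\setminus[s_j,s_{j+1}]$.

Along $\ell_0$ take the beam with $\Gamma(0)=iI$, $c(0)=1$, $\rho=0$ and
$b_0=c(t)\zeta(\xi_0)$, where $\zeta\in C_0^\infty(\{|\xi|<r\})$ and
$\zeta(0)=1$. Step 2 successively gives beams $(\psi_j,b_j)$ along the other
lines. The phases and coordinate systems do not depend on $\zeta$. Hence, for
small $r$, each $b_j$ extends smoothly by zero, with support in
$\{|\xi_j|\le Cr\}$, where $C$ is independent of $r$. Fix $r$ so small that
each tube $\mathcal T_j=\{t\in I_j,\ |\xi_j|\le Cr\}$ has these properties:
\begin{itemize}
\item it misses $\overline\omega\times[0,T]$, and
$\im\psi_j\ge\kappa|\xi_j|^2$ on it;
\item its end faces at times other than $0$ and $T$ miss $\overline Q$;
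\item it meets $\overline\Sigma$ only in neighborhoods of the reflection points
in which \eqref{match} holds and whose times belong to the two adjacent
intervals $I_k$ and to no other.
\end{itemize}
Set
$$
w_\e=\e^{1-n/4}\sum_{j=0}^{m-1}b_je^{i\psi_j/\e},
$$
the $j$-th term being zero outside $\mathcal T_j$. By the three properties,
$w_\e$ vanishes in $\omega\times(0,T)$, is smooth on $\overline Q$, and
vanishes on $\Sigma$. By \eqref{res}, $|Ww_\e|_{L^2(Q)}=O(\e^{1/2})$.

At $t=T$ only the last term is present, and it is centered at
$\hat x(T)\in\Omega$. With $\xi=x-\hat x(T)$,
$$
|\nabla w_\e(T)|+|w_{\e,t}(T)|\le C\e^{-n/4}e^{-\kappa|\xi|^2/\e}.
$$
The right side is bounded in $L^2(\Omega)$ and tends to zero uniformly away
from $\xi=0$. So the final data tend to zero weakly. On the other hand,
$\psi_{m-1,t}=-1$ and $b_{m-1}\ne0$ at $\xi=0$, and
$\im\psi_{m-1}\le C|\xi|^2$. Hence, for small $\e$,
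$|w_{\e,t}(T)|\ge\e^{-n/4}/C$ on $\{|\xi|\le\sqrt\e\}$. The $L^2$ norm of
$w_{\e,t}(T)$ is therefore bounded away from zero.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, \emph{Sharp sufficient
conditions for the observation, control, and stabilization of waves from the
boundary}, SIAM J. Control Optim., 30 (1992), 1024--1065.

\bibitem{CL} J. Chen and Y. Li, \emph{The finiteness of $L^2$ Dolbeault
cohomology groups}, arXiv:2611.33696.

\bibitem{DO} M. Duprez and G. Olive, \emph{Compact perturbations of controlled
systems}, Math. Control Relat. Fields, 8 (2018), 397--410; arXiv:1701.06519.

\bibitem{Fat} H. O. Fattorini, \emph{A unified theory of necessary conditions
for nonlinear nonconvex control systems}, Appl. Math. Optim., 15 (1987),
141--185.

\bibitem{LS} A. Lebow and M. Schechter, \emph{Semigroups of operators and
measures of noncompactness}, J. Funct. Anal., 7 (1971), 1--26.

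\bibitem{LLTT} J. Le Rousseau, G. Lebeau, P. Terpolilli and E. Tr\'elat,
\emph{Geometric control condition for the wave equation with a time-dependent
observation domain}, Anal. PDE, 10 (2017), 983--1015. Numbering follows
arXiv:1607.01527.

\bibitem{LY} X. Li and J. Yong, \emph{Optimal Control Theory for Infinite
Dimensional Systems}, Birkh\"auser, Boston, 1995.

\bibitem{Liao} Z. Liao, Q. L\"u, X. Zhang and Y. Zheng, \emph{Observability of
wave equations with time- and space-dependent potentials: Gevrey
counterexamples under GCC and a positive criterion on the disk},
arXiv:2610.25327.

\bibitem{LT} J. Lindenstrauss and L. Tzafriri, \emph{Classical Banach Spaces
I}, Springer, Berlin, 1977.

\bibitem{LLZZ} X. Liu, Q. L\"u, H. Zhang and X. Zhang, \emph{Verifiable
constraint qualifications for infinite-dimensional optimization problems and
their applications to optimal control problems}, arXiv:2102.00652.

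\bibitem{LLZ} X. Liu, Q. L\"u and X. Zhang, \emph{Finite codimensional
controllability, and optimal control problems with endpoint state constraints},
arXiv:1810.01334.

\bibitem{MZ} F. Maci\`a and E. Zuazua, \emph{On the lack of observability for
wave equations: a Gaussian beam approach}, Asymptot. Anal., 32 (2002), 1--26.

\bibitem{vN} J. van Neerven, \emph{Functional Analysis}, Cambridge University
Press, 2022; arXiv:2112.11166.

\bibitem{Oli} G. Olive, \emph{Compactness-uniqueness method for null
controllability}, arXiv:2611.14790.

\bibitem{Pee} J. Peetre, \emph{Another approach to elliptic boundary problems},
Comm. Pure Appl. Math., 14 (1961), 711--731.

\bibitem{Ral} J. Ralston, \emph{Gaussian beams and the propagation of
singularities}, in Studies in Partial Differential Equations, MAA Stud. Math.
23, 1982, 206--248.

\bibitem{Rud} W. Rudin, \emph{Functional Analysis}, second edition,
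McGraw-Hill, New York, 1991.

\end{thebibliography}
\end{document}
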